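\documentclass[12pt,a4paper]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\N}{\mathbb N}
\newcommand{\C}{\mathbb C}
\newcommand{\T}{\mathbb T}
\newcommand{\Ob}{\mathcal O}
\newcommand{\V}{\mathcal V}
\newcommand{\jx}{\langle\xi\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\title[From internal to boundary controls]{From internal to boundary null controls of the degenerate wave equation: both endpoints and the critical time}
\author{Claude}
\date{Autonomous unpublished manuscript}

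\begin{document}

\begin{abstract}
We study the operator $\partial_t^2-\partial_x(x^\alpha\partial_x)$ on $(0,1)$, for $0<\alpha<2$ and control times $T\ge T_\alpha=4/(2-\alpha)$. We prove an observability inequality with constant $C|\omega|^{-3}$ for every measurable set $\omega$ of positive measure. Neither the time nor the exponent can be lowered. For data of finite energy, we show that the least-norm null controls supported in an $\ep$-neighborhood of either endpoint converge strongly, after rescaling, to the least-norm boundary control. At the degenerate endpoint the limit is a Dirichlet control if $\alpha<1$ and a flux control if $\alpha\ge1$. This answers three questions of Ara\'ujo, Demarque and Viana. Outside an explicit countable set of pairs $(\alpha,T)$, we also find the exact exponent of the rate of convergence.
\end{abstract}
\maketitle

\section{Introduction}

Fix $\alpha\in(0,2)$ and $T>0$, and write $Q=(0,T)\times(0,1)$. For a measurable set $\omega\subset(0,1)$, the internal control problem is
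\begin{equation}\label{dcp}
\begin{cases}
u_{tt}-(x^\alpha u_x)_x=g\chi_\omega & \text{in }Q,\\
\mathcal Bu(t)=0,\quad u(t,1)=0 & \text{in }(0,T),\\
(u,u_t)(0,\cdot)=U=(u^0,u^1),
\end{cases}
\end{equation}
where $\mathcal Bu(t)=u(t,0)$ if $\alpha<1$ and $\mathcal Bu(t)=-(x^\alpha u_x)(t,0)$ if $\alpha\ge1$. The boundary control problem is
\begin{equation}\label{bcp}
\begin{cases}
u_{tt}-(x^\alpha u_x)_x=0 & \text{in }Q,\\
(\mathcal Bu,u(\cdot,1))=(0,h)\ \text{ or }\ (h,0) & \text{in }(0,T),\\
(u,u_t)(0,\cdot)=U,
\end{cases}
\end{equation}
according to whether the control acts at $x=1$ or at $x=0$. A square integrable $g$ or $h$ is a \emph{null control} for $U$ if $u(T,\cdot)=u_t(T,\cdot)=0$. We ask whether null controls of \eqref{dcp} converge to null controls of \eqref{bcp} when $\omega$ shrinks to an endpoint.

The size of the internal controls is governed by the best constant $\mathcal C(T,\omega)\in(0,\infty]$ in the observability inequality
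\begin{equation}\label{obs}
\|v^0\|_{L^2(0,1)}^2+\|v^1\|_{H^{-1}_\alpha}^2\le \mathcal C(T,\omega)\int_0^T\!\!\int_\omega|v|^2\,dx\,dt .
\end{equation}
Here $v$ solves the \emph{adjoint system}, which is \eqref{dcp} with $g=0$ and data $(v^0,v^1)$.

Let us recall the earlier work. For the classical wave equation, control from an $\ep$-neighborhood of the boundary is due to Zuazua (see \cite[Chapitre VII]{Lions}), and the passage to the limit to Fabre \cite{Fabre}. Fabre and Puel \cite{FP} considered intervals shrinking to an interior point. Parabolic versions are in \cite{CPS,ADVheat}. For the degenerate wave equation, put
\[
T_\alpha=\frac4{2-\alpha}.
\]
Boundary controllability for $T>T_\alpha$ was proved by Gueye \cite{Gueye} at $x=0$, for $\alpha<1$, and by Zhang and Gao \cite{ZG1} at $x=1$. See also \cite{ACL}, and \cite{HKT} for observation at the degenerate endpoint of the equation in non-divergence form. Control from an interior interval was obtained in \cite{ZG2} for $\alpha<1$.

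The closest work is that of Ara\'ujo, Demarque and Viana \cite[Theorems 4.1--4.3]{ADV}. They prove that $\mathcal C(T,(1-\ep,1))\le C\ep^{-3}$, and obtain a boundary control at $x=1$ by weak convergence along a subsequence. The revised version of their paper assumes $T>\widetilde T_\alpha$, where $\widetilde T_\alpha\ge T_\alpha$, with strict inequality for $\alpha<4/3$. They leave three questions open: the limit at the degenerate point $x=0$, the need for $\widetilde T_\alpha$, and control from a general interior set when $\alpha\ge1$. We answer all three and strengthen the convergence. For every $\alpha\in(0,2)$, every $T\ge T_\alpha$ and data of finite energy, we prove the following.

\begin{itemize}
\item $\mathcal C(T,\omega)\le C|\omega|^{-3}$ for all measurable $\omega$. This is false if $T<T_\alpha$.
\item $\mathcal C(T,(1-\ep,1))$ is asymptotic to a multiple of $\ep^{-3}$. The constant $\mathcal C(T,(0,\ep))$ is asymptotic to a multiple of $\ep^{2\alpha-3}$ if $\alpha<1$, and of $\ep^{-1}$ if $\alpha\ge1$.
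\item At both endpoints, the whole family of rescaled least-norm controls converges strongly to the least-norm boundary control, uniformly for data of bounded energy. Every other boundary null control is also a limit of internal ones.
\item Outside a countable set of pairs $(\alpha,T)$, the exponent of the rate of convergence is given by the formula \eqref{theta}. It drops at integer multiples of $T_\alpha$.
\end{itemize}

For $T>T_\alpha$, observability follows from Ingham's inequality at each point $x$ and a lower bound for the eigenfunctions on $\omega$. This method is classical \cite{Lagnese,FP,PTZ}; for related eigenfunction bounds see \cite{LLP,CMV}. The difficult case is
\begin{equation}\label{res}
T=T_\alpha\quad\text{and}\quad \frac1{2-\alpha}\in\N=\{1,2,\dots\},
\end{equation}
which we call \emph{resonant}. The frequencies then lie on the borderline of Kadec's $1/4$ theorem. Cannarsa, Martinez and Urbani \cite{CMU} used that theorem for a bilinear problem at time $T_\alpha$, and had to exclude the same values of $\alpha$. We show that Ingham's inequality survives up to a term of rank one in each dyadic block of frequencies. Orthogonality in $x$ then absorbs this term at high frequencies.

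Section \ref{s2} contains the preliminaries, and Section \ref{s3} the estimates for the adjoint system. The main results are stated in Section \ref{s4}. Section \ref{s5} proves the convergence, Section \ref{s6} its rate, and Section \ref{s7} the observability from measurable sets. Appendix \ref{app} determines the regularity of the boundary control, on which the rate depends.

\section{Preliminaries}\label{s2}

Functions are complex valued. Least-norm controls of real data are real, since the real part of a null control is then a null control. We use the following notation.
\begin{itemize}
\item Constants $c,C>0$ may depend on $\alpha$, $T$ and fixed exponents, but not on $\ep$, $\omega$, the data or the frequency. We write $A\asymp B$ for $cA\le B\le CA$.
\item Sequences are indexed by $\Z^*=\Z\setminus\{0\}$. The space $\ell^2_r$ has the norm $\|a\|_r^2=\sum|n|^{2r}|a_n|^2$, and $\ell^2=\ell^2_0$.
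\item $N$ always belongs to $\{1,2,4,8,\dots\}$, and $I_N=\{n:N\le|n|<2N\}$.
\end{itemize}

\subsection{Functional spaces}
Put
\[
\kappa=\frac{2-\alpha}2,\qquad \nu=\frac{|1-\alpha|}{2-\alpha},\qquad b=\frac\nu2-\frac14 .
\]
Thus $T_\alpha=2/\kappa$, and $1/(2-\alpha)\in\N$ if and only if $\nu\in\Z$. Let $j_1<j_2<\cdots$ be the positive zeros of the Bessel function $J_\nu$. Let $W(y)=(\pi y/2)^{1/2}J_\nu(y)$, and let $\mathcal J(\zeta)$ be the multiple of $\zeta^{-\nu}J_\nu(\zeta)$ with $\mathcal J(0)=1$.

We use these classical facts \cite[Chapters VII and XV]{Watson}. The function $\mathcal J$ is even and entire, its zeros are the points $\pm j_n$, and they are simple. Moreover, for a constant $b'$,
\begin{gather}
|\mathcal J(\zeta)|\le C(1+|\zeta|)^{-\nu-1/2}e^{|\operatorname{Im}\zeta|},\label{B1}\\
W(y)=\sin(y-\pi b)+O(1/y),\quad W'(y)=\cos(y-\pi b)+O(1/y)\quad(y\to\infty),\label{B2}\\
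j_n=\pi(n+b)+b'/n+O(n^{-2}).\label{B3}
\end{gather}
Bessel's equation reads $W''=-(1-(\nu^2-\frac14)y^{-2})W$. Hence, on $[j_1/2,\infty)$, the functions $W,W',W''$ are bounded and $W^2+W'^2\asymp1$. It follows that
\begin{equation}\label{B4}
|W'(j_n)|\asymp1,\qquad |W(y)|\asymp\dist(y,\{j_1,j_2,\dots\})\quad\text{for }y\ge j_1/2.
\end{equation}

The operator $-\partial_x(x^\alpha\partial_x)$, with the boundary conditions of \eqref{dcp}, has eigenvalues $\mu_n^2$, where $\mu_n=\kappa j_n$. Its normalized eigenfunctions form a basis of $L^2(0,1)$ and are given by \cite{Gueye,ZG1}
\begin{equation}\label{phi}
\phi_n(x)=\frac{\sqrt{2\kappa}}{|J_\nu'(j_n)|}x^{\frac{1-\alpha}2}J_\nu(j_nx^\kappa)=\gamma_nx^{-\alpha/4}W(j_nx^\kappa),\qquad\gamma_n\asymp1 .
\end{equation}
We set $j_{-n}=-j_n$, $\mu_{-n}=-\mu_n$, $\phi_{-n}=\phi_n$ and $e_n(t)=e^{i\mu_nt}$.

For $r\in\R$, let $H^r_\alpha$ be the space of series $\sum_{n\ge1}u_n\phi_n$ with finite norm $(\sum\mu_n^{2r}|u_n|^2)^{1/2}$. Then $H^1_\alpha$ is the usual energy space, with norm $\|x^{\alpha/2}u_x\|_{L^2}$, and $H_\alpha^{-1}$ is its dual. Put $X^r=H_\alpha^r\times H_\alpha^{r-1}$. We identify $U=(u^0,u^1)$ with the sequence
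\begin{equation}\label{z}
z_n=u^1_{|n|}+i\mu_nu^0_{|n|},\qquad\text{so that}\qquad\sum|\mu_n|^{2r-2}|z_n|^2=2\|U\|_{X^r}^2 .
\end{equation}

\subsection{Well-posedness}
Let $0<\ep\le1/2$. We treat three cases together: the regular endpoint (R), the weakly degenerate endpoint (W) and the strongly degenerate endpoint (S). The table defines the control set $\omega_\ep$, a profile $\rho$, an exponent $s\ge1/2$ and a scale $\delta$. We put $M_\ep=\int_{\omega_\ep}\rho^2dx$ and $Q_\ep=(0,T)\times\omega_\ep$.
\[
\renewcommand{\arraystretch}{1.5}
\begin{array}{c|c|c|c|c|c|c|c}
&\alpha&\omega_\ep&h&\rho&M_\ep&s&\delta\\\hline
\text{(R)}&(0,2)&(1-\ep,1)&u(\cdot,1)&1-x&\ep^3/3&1&\ep\\
\text{(W)}&(0,1)&(0,\ep)&u(\cdot,0)&\frac{x^{1-\alpha}}{1-\alpha}&\frac{\ep^{3-2\alpha}}{(1-\alpha)^2(3-2\alpha)}&\nu+\frac12&\ep^\kappa\\
\text{(S)}&[1,2)&(0,\ep)&-(x^\alpha u_x)(\cdot,0)&1&\ep&\nu+\frac12&\ep^\kappa
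\end{array}
\]
In each case $M_\ep\asymp\delta^{2s+1}$. Let $\beta_n$ be the limit of $\phi_n/\rho$ at the controlled endpoint. It equals $-\phi_n'(1)$, $(x^\alpha\phi_n')(0)$ and $\phi_n(0)$, respectively. By \eqref{B4} and \eqref{phi},
\begin{equation}\label{beta}
|\beta_n|\asymp|n|^s,\qquad\text{and}\qquad\phi_n(x)=\beta_n\rho(x)\mathcal J(j_nx^\kappa)\ \text{ in cases (W) and (S)}.
\end{equation}

Testing the equations against $\phi_n$ gives the usual solutions by transposition. The boundary conditions in \eqref{bcp} are always understood in this sense.

\begin{defn}
The solution of \eqref{dcp} or \eqref{bcp} is the series $u=\sum_{n\ge1}u_n(t)\phi_n$ with initial data $U$ and $u_n''+\mu_n^2u_n=f_n$. Here $f_n=\int_\omega g\phi_n\,dx$ for \eqref{dcp}, and $f_n=\beta_nh$ for \eqref{bcp}.
\end{defn}

In the coordinates \eqref{z}, the state at time $t$ is
\begin{equation}\label{duh}
z_n(t)=e_n(t)\Big(z_n+\int_0^tf_n\overline{e_n}\,d\tau\Big).
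\end{equation}
Let $U\in X^1$. For \eqref{dcp}, this gives $(u,u_t)\in C([0,T];X^1)$. For \eqref{bcp}, it gives $(u,u_t)\in C([0,T];X^{1-s})$, by \eqref{beta} and \eqref{bessel} below. The adjoint solutions with data in $X^0$ are
\begin{equation}\label{v}
v(t,x)=\sum a_ne_n(t)\phi_n(x),\qquad\|(v^0,v^1)\|_{X^0}^2=2\|a\|_0^2 .
\end{equation}

\subsection{Further results}
The sequence $(\mu_n)$ is separated and has upper density $D^+=1/(\kappa\pi)$. The Ingham--Beurling theorem \cite[Theorem 9.2]{KL} says that, for $T>2\pi D^+=T_\alpha$,
\begin{equation}\label{riesz}
\Big\|\sum a_ne_n\Big\|_{L^2(0,T)}\asymp\|a\|_0 .
\end{equation}
The upper bound therefore holds for every $T$, and so does its dual form
\begin{equation}\label{bessel}
\sum|(f,e_n)|^2\le C\|f\|^2_{L^2(0,T)} .
\end{equation}

\begin{lem}\label{moment}
Let $(f_n)$ be a family in a Hilbert space. Suppose that $\sum\sigma_n^2|a_n|^2\le\|\sum a_nf_n\|^2$ for all finite sums, where $\sigma_n>0$. If $\sum|d_n/\sigma_n|^2<\infty$, the equations $(g,f_n)=d_n$ have exactly one solution $g$ in the closed span of $(f_n)$. It is the orthogonal projection of every solution onto that span, and
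\[
\|g\|^2=\sup_{a\ne0\text{ finite}}\frac{|\sum d_n\overline{a_n}|^2}{\|\sum a_nf_n\|^2}\le\sum|d_n/\sigma_n|^2 .
\]
\end{lem}
\begin{proof}
Apply the Riesz representation theorem to the functional $\sum a_nf_n\mapsto\sum a_n\overline{d_n}$.
\end{proof}

\begin{lem}\label{kernel}
If $|r|<1/2$ and $r'<r$, the matrix $(1+|m-n|)^{-1}$ is bounded from $\ell^2_r$ to $\ell^2_{r'}$.
\end{lem}
\begin{proof}
We must bound the kernel $|m|^{r'}|n|^{-r}(1+|m-n|)^{-1}$ on $\ell^2$. For $|m|/2<|n|<2|m|$ it is at most $C(1+|m-n|)^{r'-r-1}$, a summable convolution kernel. The sum of the squares of the other entries is at most $C\sum|m|^{2r'-2r-1}<\infty$.
\end{proof}

\section{Homogeneous adjoint system}\label{s3}

We begin with the mass of the eigenfunctions on the control set. Write
\[
m_n=m_n(\omega)=\int_\omega\phi_n^2\,dx,\qquad w_n=\min(|n|,1/\delta).
\]
Note that $w_n\ge1$ and $\delta w_n\le1$.

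\begin{lem}\label{layer}
In each of the cases (R), (W) and (S):
\begin{enumerate}[(a)]
\item $m_n(\omega_\ep)\asymp\delta(\delta w_n)^{2s}\asymp M_\ep w_n^{2s}$;
\item $|\phi_n/\beta_n-\rho|\le C\delta w_n\rho$ on $\omega_\ep$;
\item there is $K_0$ such that $|\int_{\omega_\ep}\phi_n\rho\,dx|^2\le\frac34M_\ep m_n(\omega_\ep)$ for $|n|\ge K_0/\delta$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $n\ge1$. The substitution $y=j_nx^\kappa$ maps $\omega_\ep$ onto an interval $Y$ with $|Y|\asymp n\delta$, and
\[
m_n=\frac{\gamma_n^2}{\kappa j_n}\int_YW^2dy .
\]
In cases (W) and (S), $Y$ starts at $0$, where $W(y)\asymp y^s$. In case (R), $Y$ lies in $[j_1/2,\infty)$ and ends at the zero $j_n$. So \eqref{B4} gives $\int_YW^2\asymp|Y|\min(|Y|,1)^{2s}$, which is (a).

In cases (W) and (S), (b) follows from \eqref{beta} and $|\mathcal J(y)-1|\le C\min(y,1)$. In case (R) it follows from Taylor's formula at $x=1$, since $|\phi_n'|\le Cn$ and $|\phi_n''|\le Cn^2$ on $[1/2,1]$.

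By \eqref{B2}, the positive and negative parts of $W$ satisfy $\int_Y(W^\pm)^2=|Y|/4+O(\log(2+|Y|))$. Hence $\int_{\omega_\ep}(\phi_n^\pm)^2\le\frac34m_n$ when $n\delta$ is large. Since $\rho\ge0$, we have $|\int\phi_n\rho|\le\max_\pm\int\phi_n^\pm\rho$. The Cauchy--Schwarz inequality gives (c).
\end{proof}

For a general set, $m_n$ may be as small as $|\omega|^3$, but only for a few $n$ in each block.

\begin{lem}\label{mass}
Let $\omega\subset(0,1)$ be measurable, with $|\omega|>0$.
\begin{enumerate}[(a)]
\item $m_n\ge c_0|\omega|^3$ for all $n$, where $c_0=c_0(\alpha)>0$.
\item If $K>0$ and $N\le K|\omega|^{-3}$, then $\sum_{n\in I_N}1/m_n\le C_KN^{3/4}|\omega|^{-3}$.
\end{enumerate}
\end{lem}
\begin{proof}
For $n\ge1$ and $\eta>0$, let $Z_n=\{x\in(0,1):|\phi_n(x)|\le\eta\}$. If $j_nx^\kappa\le j_1/2$, the formula in \eqref{beta} gives $|\phi_n(x)|\ge cn^{1/2}x$. For the other $x$ we use \eqref{B4} and \eqref{phi}. We obtain
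\begin{equation}\label{cover}
Z_n\subset(0,C\eta n^{-1/2}]\cup\bigcup_{k=1}^nZ_{n,k},\qquad Z_{n,k}=\{x\in(0,1):|j_nx^\kappa-j_k|\le C\eta\}.
\end{equation}
The map $y\mapsto y^{1/\kappa}$ is Lipschitz on $[0,1]$, so $|Z_{n,k}|\le C\eta/n$ and $|Z_n|\le C_1\eta$. Thus $m_n\ge\eta^2(|\omega|-C_1\eta)$. The choice $\eta=|\omega|/(2C_1)$ proves (a).

Next we claim that, for $N\le n<n'<2N$ and $d=n'-n$,
\begin{equation}\label{pair}
|Z_n\cap Z_{n'}|\le C\eta\,(\eta+N^{-1/2}+d/N).
\end{equation}
Since $|Z_n|\le C_1\eta$, we may assume that $\eta$ is below a small fixed constant. The initial intervals in \eqref{cover} for $n$ and $n'$, and the sets $Z_{n,k}$ with $k\le\sqrt N$, have total measure at most $C\eta N^{-1/2}$. Suppose that $k>\sqrt N$ and that $Z_{n,k}$ meets some $Z_{n',l}$. With $\vartheta=j_{n'}/j_n-1\asymp d/N$, we get $|(1+\vartheta)j_k-j_l|\le C\eta$. As $\eta$ is small, $l\ge k$. Then \eqref{B3} yields
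\[
|\vartheta(k+b)-(l-k)|\le\eta':=C(\eta+N^{-1/2}).
\]
Because $k<2N$, the integer $l-k$ takes at most $Cd$ values. Each value allows at most $1+2\eta'/\vartheta$ indices $k$. So there are at most $C(d+\eta'N)$ such $k$, and \eqref{pair} follows.

Call $n\in[N,2N)$ \emph{bad} if $m_n\le N^{1/4}|\omega|^3$, and take $\eta=2N^{1/8}|\omega|$. For bad $n$ we have $|\omega\setminus Z_n|\le m_n/\eta^2\le|\omega|/4$. If $n<n'$ are both bad, then $|Z_n\cap Z_{n'}|\ge|\omega|/2$, and \eqref{pair} gives
\[
1\le C\big(N^{1/4}|\omega|+N^{-3/8}+dN^{-7/8}\big).
\]
Here $N^{1/4}|\omega|\le K^{1/3}N^{-1/12}$. For $N\ge N_0(K)$ we conclude that $d\ge cN^{7/8}$, so there are at most $CN^{1/8}$ bad indices. Using (a) for those indices,
\[
\sum_{n\in I_N}1/m_n\le C(N^{1/8}+N^{3/4})|\omega|^{-3}.
\]
For $N<N_0(K)$, (b) follows directly from (a).
\end{proof}

The next result replaces \eqref{riesz} at the critical time. Its proof starts from the classical construction of a biorthogonal family by a generating function \cite{Young}.

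\begin{prop}\label{critical}
There are numbers $p_n$ with $|p_n|\asymp|n|^{-1/2}$, and linear functionals $L_N$ on $L^2(0,T_\alpha)$, such that every finite sum $f=\sum a_ne_n$ satisfies
\begin{equation}\label{rankone}
\sum_N\sum_{n\in I_N}|a_n-p_nL_Nf|^2\le C\|f\|^2,\qquad|L_Nf|^2\le C\log(2N)\|f\|^2,
\end{equation}
with norms in $L^2(0,T_\alpha)$. If $\nu\notin\Z$, then also $\sum_N|L_Nf|^2\le C\|f\|^2$. In particular, \eqref{riesz} holds whenever $T\ge T_\alpha$ and $(\alpha,T)$ is not resonant.
\end{prop}
\begin{proof}
Replace $t$ by $(1+t)/\kappa$. This multiplies each $a_n$ by a unimodular factor, which can be absorbed in $p_n$. So we may work with $f(t)=\sum a_ne^{ij_nt}$ on $(-1,1)$. Put
\[
S(\zeta)=\zeta^{\lceil\nu\rceil}\mathcal J(\zeta),\qquad\sigma=\lceil\nu\rceil-\nu-\tfrac12\in[-\tfrac12,\tfrac12).
\]
By \eqref{B1} and \eqref{B4}, $|S(\zeta)|\le C(1+|\zeta|)^\sigma e^{|\operatorname{Im}\zeta|}$ and $|S'(j_n)|\asymp|n|^\sigma$. Since $\sigma<1/2$, the Paley--Wiener theorem gives $g_n\in L^2(-1,1)$ with
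\[
\frac{S(\zeta)}{\zeta-j_n}=\int_{-1}^1g_n(t)e^{i\zeta t}dt .
\]
Taking $\zeta=j_m$ shows that $\int fg_n=S'(j_n)a_n$. Let $F(\xi)=\frac1{2\pi}\int_{-1}^1f(t)e^te^{-i\xi t}dt$, so that $\|F\|_{L^2(\R)}\le C\|f\|$. Plancherel's theorem gives
\begin{equation}\label{cauchy}
S'(j_n)a_n=\int_\R\frac{H(\xi)}{\xi+i-j_n}\,d\xi,\qquad H(\xi)=F(\xi)S(\xi+i).
\end{equation}
With $\jx=|\xi+i|$, we have $|H|\le C\jx^\sigma|F|$.

Fix $K$ such that $2N/K\le|j_n|\le KN/2$ for all $N$ and $n\in I_N$. Split $\R$ into
\[
\Omega_1=\{\jx\le N/K\},\qquad\Omega_2=\{N/K<\jx\le KN\},\qquad\Omega_3=\{\jx>KN\},
\]
and let $A_n^1,A_n^2,A_n^3$ be the corresponding parts of the integral in \eqref{cauchy}.

On $\Omega_1$ we have $|(\xi+i-j_n)^{-1}+j_n^{-1}|\le C\jx N^{-2}$. Therefore
\[
\sum_{n\in I_N}\Big|A_n^1+\frac1{j_n}\int_{\Omega_1}H\Big|^2\le\frac C{N^3}\int_{\Omega_1}\jx^{2\sigma+1}\int_{\Omega_1}\jx|F|^2\le CN^{2\sigma}\int_{\Omega_1}\frac{\jx}N|F|^2 .
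\]

Convolution with $y\mapsto(i-y)^{-1}$ maps $L^2(\R)$ to $H^1(\R)$, because its Fourier multiplier is bounded and decays exponentially. Sampling at the separated points $j_n$ maps $H^1(\R)$ to $\ell^2$. Hence
\[
\sum_{n\in I_N}|A_n^2|^2\le C\int_{\Omega_2}|H|^2\le CN^{2\sigma}\int_{\Omega_2}|F|^2 .
\]

On $\Omega_3$ we have $|\xi+i-j_n|\ge\jx/2$. With $\tau=\frac12-\sigma\in(0,1]$,
\[
\sum_{n\in I_N}|A_n^3|^2\le CN\int_{\Omega_3}\jx^{-1-\tau}\int_{\Omega_3}\jx^{-\tau}|F|^2\le CN^{2\sigma}\int_{\Omega_3}\Big(\frac N{\jx}\Big)^\tau|F|^2 .
\]

Define $L_Nf=N^{-\sigma-1/2}\int_{\Omega_1}H$, and $p_n=-N^{\sigma+1/2}/(j_nS'(j_n))$ for $n\in I_N$. The three estimates give
\[
\sum_{n\in I_N}|a_n-p_nL_Nf|^2\le C\int_\R\min\Big(\frac{\jx}N,\frac N{\jx}\Big)^\tau|F|^2d\xi .
\]
Summing over dyadic $N$ proves the first bound in \eqref{rankone}. The second follows from the Cauchy--Schwarz inequality, since $N^{-2\sigma-1}\jx^{2\sigma}\le C\jx^{-1}$ on $\Omega_1$.

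If $\nu\notin\Z$, then $\tau'=\sigma+\frac12>0$, and
\[
|L_Nf|^2\le CN^{-2\tau'}\int_{\Omega_1}\jx^{\tau'-1}\int_{\Omega_1}\jx^{\tau'}|F|^2\le C\int_{\Omega_1}\Big(\frac{\jx}N\Big)^{\tau'}|F|^2 .
\]
The sum over $N$ is again at most $C\|f\|^2$. As $\sum_{I_N}|p_n|^2\asymp1$, this gives $\|a\|_0\le C\|f\|$.
\end{proof}

\begin{prop}\label{blocks}
There are $C,\Lambda>0$, depending only on $\alpha$, with the following property. Let $\omega$ be measurable, let $v$ be a finite sum \eqref{v}, and put $\Ob=\int_0^{T_\alpha}\int_\omega|v|^2$. Then there are $R_n\ge0$ with $\sum R_n\le C\Ob$ such that, for every $N$:
\begin{enumerate}[(a)]
\item $m_n|a_n|^2\le R_n+CN^{-1}\log(2N)\,\Ob$ for all $n\in I_N$;
\item if $Nm_n\ge\Lambda$ for all $n\in I_N$, then $\sum_{I_N}m_n|a_n|^2\le\sum_{I_N}R_n$.
\end{enumerate}
\end{prop}
\begin{proof}
Put $y_N(x)=L_N(v(\cdot,x))$, and $r_n=a_n\phi_n-p_ny_N$ for $n\in I_N$. Apply \eqref{rankone} at each $x$ and integrate over $\omega$. With norms in $L^2(\omega)$, we get
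\[
\sum\|r_n\|^2\le C\Ob,\qquad\|y_N\|^2\le C\log(2N)\Ob .
\]
We take for $R_n$ a large fixed multiple of $\|r_n\|^2$. Then (a) follows from
\begin{equation}\label{split}
m_n|a_n|^2\le2\|r_n\|^2+2|p_n|^2\|y_N\|^2 .
\end{equation}
For (b), use the identity
\[
y_N\sum_{I_N}|p_n|^2=\sum_{I_N}\overline{p_n}a_n\phi_n-\sum_{I_N}\overline{p_n}r_n .
\]
We bound the first sum on the right by its norm on all of $(0,1)$, where the eigenfunctions are orthonormal; each occurs twice. This gives
\[
\|y_N\|^2\le\frac CN\sum_{I_N}|a_n|^2+C\sum_{I_N}\|r_n\|^2 .
\]
Summing \eqref{split} over $I_N$, we find $\sum_{I_N}(m_n-C_2/N)|a_n|^2\le C\sum_{I_N}\|r_n\|^2$ for a constant $C_2$. Take $\Lambda=2C_2$.
\end{proof}

\begin{prop}\label{weighted}
Let $T\ge T_\alpha$ and $0\le r<s$. In each of the cases (R), (W) and (S), every solution \eqref{v} satisfies
\begin{equation}\label{wobs}
c\sum w_n^{2r}|a_n|^2\le\frac1{M_\ep}\int_{Q_\ep}|v|^2\,dx\,dt\le C\sum w_n^{2s}|a_n|^2 .
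\end{equation}
\end{prop}
\begin{proof}
By density, we may assume that the sum is finite. The upper bound follows from the upper bound in \eqref{riesz}, applied at each $x$, and Lemma \ref{layer}(a).

By the same lemma, there is $K\ge1$ such that $Nm_n\ge\Lambda$ on $I_N$ whenever $N\ge K/\delta$. By Proposition \ref{blocks}(b), these blocks contribute at most $C\Ob$ to $M_\ep\sum w_n^{2r}|a_n|^2$. On the other blocks $w_n\asymp N$, and Proposition \ref{blocks}(a) gives
\[
M_\ep\sum_{I_N}w_n^{2r}|a_n|^2\le CN^{2r-2s}\sum_{I_N}m_n|a_n|^2\le CN^{2r-2s}\log(2N)\,\Ob .
\]
This is summable over $N$. Finally, $\Ob\le\int_{Q_\ep}|v|^2$.
\end{proof}

\section{Statements of the main results}\label{s4}

Throughout, $\alpha\in(0,2)$. The first theorem extends \cite[Theorem 4.1]{ADV} to all measurable sets and to the optimal range of times.

\begin{thm}\label{thA}
There is $C=C(\alpha)$ such that
\[
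\mathcal C(T,\omega)\le C|\omega|^{-3}
\]
for every $T\ge T_\alpha$ and every measurable $\omega\subset(0,1)$ of positive measure. Consequently, each $U\in X^1$ has a null control for \eqref{dcp} with $\|g\|_{L^2}^2\le C|\omega|^{-3}\|U\|_{X^1}^2$.

If $T<T_\alpha$, then $\mathcal C(T,(0,\ep))=\mathcal C(T,(1-\ep,1))=\infty$ for all small $\ep$.
\end{thm}

The remaining theorems hold in each of the cases (R), (W) and (S). Case (R) of the next one shows that the exponent $3$ above is optimal.

\begin{thm}\label{thB}
Let $T\ge T_\alpha$. Each $U\in X^1$ has a unique null control $g_\ep\in L^2(Q_\ep)$ of least norm for \eqref{dcp} with $\omega=\omega_\ep$, and a unique null control $h\in L^2(0,T)$ of least norm for \eqref{bcp}. They satisfy $M_\ep\|g_\ep\|^2+\|h\|^2\le C\|U\|_{X^1}^2$. Moreover,
\begin{equation}\label{cost}
\lim_{\ep\to0}M_\ep\,\mathcal C(T,\omega_\ep)=\sup_{\|U\|_{X^1}\le1}\|h\|^2_{L^2(0,T)}\in(0,\infty).
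\end{equation}
\end{thm}

We compare an internal control $g$ with a boundary control $h$ by means of
\[
\Delta_\ep(g,h)=M_\ep^{1/2}\big\|g-M_\ep^{-1}h(t)\rho(x)\big\|_{L^2(Q_\ep)} .
\]
The normalization is such that $\Delta_\ep(0,h)=\|h\|$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{average}
\Big\|\int_{\omega_\ep}g\rho\,dx-h\Big\|_{L^2(0,T)}\le\Delta_\ep(g,h).
\end{equation}
Let $u_\ep$ and $u$ be the states produced by the least-norm controls $g_\ep$ and $h$. Define
\[
E_\ep=\sup_{\|U\|_{X^1}\le1}\Big(\Delta_\ep(g_\ep,h)+\big\|(u_\ep-u,\partial_tu_\ep-\partial_tu)\big\|_{C([0,T];X^{1-s})}\Big).
\]

\begin{thm}\label{thC}
Let $T\ge T_\alpha$. The following statements hold as $\ep\to0$.
\begin{enumerate}[(a)]
\item $E_\ep\to0$.
\item For $U\in X^1$ we have $g_\ep=M_\ep^{-1}\varphi_\ep|_{Q_\ep}$, where $\varphi_\ep$ solves the adjoint system. The pair $(\varphi_\ep,\partial_t\varphi_\ep)$ converges in $C([0,T];X^0)$ to $(\varphi,\varphi_t)$, where $\varphi=\sum a_ne_n\phi_n$. The control $h$ is the endpoint trace of $\varphi/\rho$, that is, $h=\sum a_n\beta_ne_n$ in $\mathcal D'(0,T)$.
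\item Let $\tilde h$ be any boundary null control for $U\in X^1$. There are internal null controls $\tilde g_\ep$ for $U$ with $\Delta_\ep(\tilde g_\ep,\tilde h)\le C_r\delta^r\|U\|_{X^1}$ for every $r\in(0,1/2)$. The corresponding states converge in $C([0,T];X^{1-s})$.
\end{enumerate}
\end{thm}

In case (R) we have $X^{1-s}=L^2(0,1)\times H_\alpha^{-1}$ and $h=-\varphi_x(\cdot,1)$. The functions $\varphi_\ep$ of \cite{ADV} are three times ours, so (a) and (b) contain \cite[Theorem 4.3]{ADV}.

To describe the rate, put
\begin{equation}\label{theta}
\theta_*=\begin{cases}\dfrac12&\text{if }T/T_\alpha\notin\N,\\[2ex]
\dfrac1\pi\arccos\dfrac{|\sin(k\pi(\nu-\frac12))|}k&\text{if }T=kT_\alpha,\ k\in\N.\end{cases}
\end{equation}

\begin{thm}\label{thD}
Let $T\ge T_\alpha$, and exclude the resonant case \eqref{res}. Then $\theta_*>0$, and:
\begin{enumerate}[(a)]
\item $E_\ep=O(\delta^\theta)$ for every $\theta\in(0,\theta_*)$.
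\item Exclude also the case where $T=kT_\alpha$, $k\in\N$, and $k(\nu-\frac12)\in\Z$. For every $\theta>\theta_*$ there is a datum $U$ with finitely many modes for which $\Delta_\ep(g_\ep,h)$ is not $O(\delta^\theta)$.
\end{enumerate}
\end{thm}

\begin{rem}
At $T=T_\alpha$ we have $\theta_*=\dist(\nu,\Z)$. For $\alpha=1$, the exponent is $1/3$ at $T=8$ and $1/2$ at all other times near $8$. We claim no rate for $E_\ep$ in the resonant case, and we do not decide the borderline $\theta=\theta_*$.
\end{rem}

\section{Proof of Theorems \ref{thB} and \ref{thC}}\label{s5}

Fix $r\in(0,1/2)$, so that $r<s$. In $L^2(\omega_\ep)$, put
\[
\psi=M_\ep^{-1/2}\rho,\qquad\psi_n=M_\ep^{-1/2}\phi_n,\qquad q_n=(\psi_n,\psi)/\beta_n .
\]
These depend on $\ep$. We have $\|\psi\|=1$, and Lemma \ref{layer}(b) gives
\begin{equation}\label{q}
|1-q_n|\le\|\psi-\psi_n/\beta_n\|\le C\delta w_n\le C\delta^rw_n^r .
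\end{equation}
Let $\V_\ep\subset L^2(Q_\ep)$ be the closed span of the functions $e_n\psi_n$, and let $\V\subset L^2(0,T)$ be that of the $e_n$. For an internal control $g$ we write $G=M_\ep^{1/2}g$. Then $\Delta_\ep(g,h)=\|G-h\psi\|$.

\medskip\noindent\emph{Step 1: existence.}
By \eqref{duh}, $g$ and $h$ are null controls for $U$ exactly when, respectively,
\begin{equation}\label{mom}
(G,e_n\psi_n)=-z_n,\qquad(h,\beta_ne_n)=-z_n\qquad(n\in\Z^*).
\end{equation}
The middle term of \eqref{wobs} is $\|\sum a_ne_n\psi_n\|^2$. Fix a finite sum and let $\ep\to0$. By \eqref{q},
\begin{equation}\label{bobs}
\|a\|_r\le C\Big\|\sum a_n\beta_ne_n\Big\|_{L^2(0,T)} .
\end{equation}
Lemma \ref{moment} now gives least-norm solutions $G_\ep\in\V_\ep$ and $h\in\V$ of \eqref{mom}. They are linear in $U$, and
\[
\|G_\ep\|\le C\|z\|_0,\qquad\|h\|\le C\|z\|_{-r}.
\]
Since $r>0$, the map $U\mapsto h$ is compact from $X^1$ to $\V$.

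\medskip\noindent\emph{Step 2: from a boundary control to an internal one.}
Let $\tilde h$ be any boundary null control for $U$. Then $(\tilde h\psi,e_n\psi_n)=-q_nz_n$. Let $B_\ep\in\V_\ep$ solve $(B_\ep,e_n\psi_n)=-(1-q_n)z_n$. By Lemma \ref{moment}, \eqref{wobs} and \eqref{q},
\begin{equation}\label{corr}
\|B_\ep\|^2\le C\sum w_n^{-2r}|1-q_n|^2|z_n|^2\le C\delta^{2r}\|U\|_{X^1}^2 .
\end{equation}
The function $B_\ep$ does not depend on $r$. By \eqref{mom}, $\tilde g_\ep=M_\ep^{-1/2}(\tilde h\psi+B_\ep)$ is an internal null control. This proves the estimate in Theorem \ref{thC}(c).

\medskip\noindent\emph{Step 3: convergence of the least-norm controls.}
Take $\tilde h=h$. By Lemma \ref{moment}, $G_\ep$ is the projection of $h\psi+B_\ep$ onto $\V_\ep$. Hence
\begin{equation}\label{pyth}
\Delta_\ep(g_\ep,h)^2=\|B_\ep\|^2+D_\ep(h)^2,\qquad D_\ep(h):=\dist(h\psi,\V_\ep).
\end{equation}
The seminorms $D_\ep$ satisfy $D_\ep(f)\le\|f\|$, and $D_\ep(e_n)\le C|n|\delta$ by \eqref{q}. So they tend to zero pointwise on $\V$, and uniformly on compact subsets of $\V$. By Step 1 and \eqref{corr}, $\Delta_\ep(g_\ep,h)\to0$ uniformly for $\|U\|_{X^1}\le1$.

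The norm formula in Lemma \ref{moment}, with \eqref{z} and \eqref{v}, shows that
\[
M_\ep\,\mathcal C(T,\omega_\ep)=\sup_{\|U\|_{X^1}\le1}\|G_\ep\|^2 .
\]
Since $|\|G_\ep\|-\|h\||\le\Delta_\ep(g_\ep,h)$, we obtain \eqref{cost}. The limit is positive because $h\ne0$ when $U\ne0$. Theorem \ref{thB} is proved.

\medskip\noindent\emph{Step 4: convergence of the states.}
Consider any controls $g$ and $h$, applied to the same datum, and put $h_n(t)=\int_0^th\overline{e_n}\,d\tau$. By \eqref{duh}, the $n$th coordinate of the difference of the two states is $\beta_ne_n(t)$ times
\[
\big((G-h\psi)\chi_{(0,t)},\,e_n\psi_n/\beta_n\big)+(q_n-1)h_n(t).
\]
The upper bound in \eqref{wobs} gives $\|\sum a_ne_n\psi_n/\beta_n\|\le C\|a\|_0$. By duality, the first term has $\ell^2$ norm at most $C\Delta_\ep(g,h)$. By \eqref{z}, \eqref{beta} and \eqref{q}, the distance between the states in $C([0,T];X^{1-s})$ is therefore at most
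\begin{equation}\label{state}
C\Delta_\ep(g,h)+C\sup_{0\le t\le T}\big\|(\delta w_nh_n(t))_n\big\|_0 .
\end{equation}
By \eqref{bessel}, the map $(t,h)\mapsto(h_n(t))_n$ is continuous from $[0,T]\times L^2(0,T)$ to $\ell^2$. Also $\delta w_n\le1$, and $\delta w_n\to0$ for each $n$. So the last term of \eqref{state} tends to zero, uniformly for $h$ in a compact set. Together with Steps 1--3, this proves (a) and (c) of Theorem \ref{thC}.

\medskip\noindent\emph{Step 5: convergence of the adjoint states.}
For fixed $\ep$, \eqref{wobs} shows that $(e_n\psi_n)$ is a Riesz basis of $\V_\ep$. Thus $G_\ep=\sum a_n^\ep e_n\psi_n$, with $\sum w_n^{2r}|a_n^\ep|^2\le C\|U\|_{X^1}^2$. Set $\varphi_\ep=\sum a_n^\ep e_n\phi_n$. Then $g_\ep=M_\ep^{-1}\varphi_\ep$ on $Q_\ep$. By \eqref{average},
\begin{equation}\label{trace}
\sum a_n^\ep q_n\beta_ne_n=\int_{\omega_\ep}g_\ep\rho\,dx\longrightarrow h\quad\text{in }L^2(0,T).
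\end{equation}
Each of these series converges in $L^2(0,T)$, so \eqref{bobs} applies to their differences. Hence $(a_n^\ep q_n)_n$ converges in $\ell^2$ to some $a$. By \eqref{q}, $\|(a_n^\ep(1-q_n))_n\|_0\le C\delta^r\|U\|_{X^1}$. So $a^\ep\to a$ in $\ell^2$, which is the convergence claimed in (b). As $\beta_n$ grows polynomially, we can pass to the limit in \eqref{trace} term by term in $\mathcal D'(0,T)$. This completes the proof of Theorem \ref{thC}.\qed

\section{Rate of the passage to the limit}\label{s6}

Assume that $T\ge T_\alpha$ and that $(\alpha,T)$ is not resonant. Then \eqref{theta} gives $0<\theta_*\le1/2$. By Proposition \ref{critical}, \eqref{riesz} holds. So the Hermitian matrix
\[
\Gamma_{mn}=\int_0^Te^{i(\mu_n-\mu_m)t}dt
\]
is bounded and invertible on $\ell^2$. By \eqref{mom}, the least-norm boundary control is
\[
h=\sum c_ne_n,\qquad c=\Gamma^{-1}d,\qquad d_n=-z_n/\beta_n .
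\]
The following result is proved in Appendix \ref{app}.

\begin{prop}\label{gram}
\begin{enumerate}[(a)]
\item If $0<r<\theta_*$, then $\Gamma^{-1}$ is bounded on $\ell^2_r$.
\item Under the assumption of Theorem \ref{thD}(b), for each $r>\theta_*$ there is a finitely supported $d$ with $\Gamma^{-1}d\notin\ell^2_r$.
\end{enumerate}
\end{prop}

\begin{proof}[Proof of Theorem \ref{thD}]
(a) Choose $\theta<r<\theta_*$. Since $r<s$, we have $\|c\|_r\le C\|d\|_r\le C\|U\|_{X^1}$. Compare $h\psi$ with $\sum c_ne_n\psi_n/\beta_n\in\V_\ep$. Applying \eqref{riesz} at each $x$, and then \eqref{q}, we get
\[
D_\ep(h)^2\le C\sum|c_n|^2\|\psi-\psi_n/\beta_n\|^2\le C\delta^{2r}\|c\|_r^2 .
\]
By \eqref{corr} and \eqref{pyth}, $\Delta_\ep(g_\ep,h)\le C\delta^r\|U\|_{X^1}$. Next, $|h_m(t)|\le C\sum_n|c_n|/(1+|m-n|)$ for $0\le t\le T$, and $\delta w_m\le(\delta|m|)^\theta$. By Lemma \ref{kernel}, the last term of \eqref{state} is at most $C\delta^\theta\|c\|_r$.

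(b) Choose $\theta_*<r<\theta$. Take $d$ from Proposition \ref{gram}(b), and let $U$ be the corresponding datum. The lower bound in \eqref{riesz} at each $x$, and Lemma \ref{layer}(c), give
\[
\frac14\sum_{|n|\ge K_0/\delta}|c_n|^2\le\sum_n|c_n|^2\dist(\psi,\C\psi_n)^2\le CD_\ep(h)^2\le C\Delta_\ep(g_\ep,h)^2 .
\]
If the right side were $O(\delta^{2\theta})$, then $\sum_{I_N}|c_n|^2=O(N^{-2\theta})$. This would imply $c\in\ell^2_r$, contrary to the choice of $d$.
\end{proof}

\section{Proof of Theorem \ref{thA}}\label{s7}

For the upper bound, it suffices to consider $T=T_\alpha$ and finite sums \eqref{v}. We use the notation of Proposition \ref{blocks}, and put $K=\Lambda/c_0$.

If $N>K|\omega|^{-3}$, Lemma \ref{mass}(a) gives $Nm_n\ge\Lambda$ on $I_N$. By Proposition \ref{blocks}(b),
\[
c_0|\omega|^3\sum_{I_N}|a_n|^2\le\sum_{I_N}R_n .
\]
If $N\le K|\omega|^{-3}$, we divide the inequality of Proposition \ref{blocks}(a) by $m_n$ and use both parts of Lemma \ref{mass}:
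\[
|\omega|^3\sum_{I_N}|a_n|^2\le C\sum_{I_N}R_n+CN^{-1/4}\log(2N)\,\Ob .
\]
Summing over all dyadic $N$ gives $|\omega|^3\|a\|_0^2\le C\Ob$. This is the bound on $\mathcal C(T,\omega)$. The null control is given by Lemma \ref{moment}, with $f_n=e_n\phi_n$ in $L^2((0,T)\times\omega)$ and $d_n=-z_n$.

Now let $T<T_\alpha$. We use finite speed of propagation. The travel time between $x$ and $x'$ is $|x^\kappa-x'^\kappa|/\kappa$, and it equals $T_\alpha/2$ for the two endpoints. Take a small compact interval $J\subset(0,1)$ near the endpoint opposite to $\omega_\ep$, and let $\tau(x)$ be the travel time from $x$ to $J$. We can choose $J$ so that $\tau>T/2$ on $\omega_\ep$ for all small $\ep$.

Let $v\ne0$ be an adjoint solution whose data at $t=T/2$ are smooth and supported in $J$. For $t\ge T/2$, put $\eta=(\tau(x)-t+T/2)^+$. Then $x^{\alpha/2}|\eta_x|\le-\eta_t\le1$, and $\eta v_t\in H^1_\alpha$. Testing the equation against $\eta v_t$ gives
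\[
\frac d{dt}\int_0^1\eta\,(|v_t|^2+x^\alpha|v_x|^2)\,dx\le\int_0^1(\eta_t+x^{\alpha/2}|\eta_x|)(|v_t|^2+x^\alpha|v_x|^2)\,dx\le0 .
\]
The weighted energy vanishes at $t=T/2$, so $v_t=0$ wherever $\eta>0$. The same argument applies backward in time. Since $v(T/2,\cdot)=0$ on $\omega_\ep$, we get $v=0$ on $Q_\ep$. Hence $\mathcal C(T,\omega_\ep)=\infty$.\qed

\appendix
\section{Regularity of the least-norm boundary control}\label{app}

It is known that least-norm controls need not be smooth for smooth data, unless a smooth weight in time is used \cite{EZ}. Proposition \ref{gram} measures this loss for our equation.

To prove it, rescale time so that $T_\alpha=2\pi$. This multiplies $\Gamma$ by a constant. By \eqref{B3}, the frequencies become $\mu_n=n+b\sgn n+\xi_n$, where $\xi_{-n}=-\xi_n$ and
\begin{equation}\label{xi}
|\xi_n|\le C/n,\qquad|\xi_n-\xi_m|\le C|n-m|/(mn)\qquad(m,n\ge1).
\end{equation}
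We will use the identity
\begin{equation}\label{disp}
i(\mu_n-\mu_m)\Gamma_{mn}=e^{i(\mu_n-\mu_m)T}-1 .
\end{equation}

\subsection{Integer multiples of the critical time}
Let $T=2\pi k$ and $\lambda=(e^{4\pi ikb}-1)/i$. Then
\[
\pi|\lambda|=2\pi|\sin2\pi kb|=T\cos\pi\theta_* .
\]
By \eqref{xi} and \eqref{disp}, $\Gamma=TI+\mathcal H+\mathcal R$, where $|\mathcal R_{mn}|\le C/|mn|$ and, for $m,n\ge1$,
\[
\mathcal H_{m,n}=\mathcal H_{-m,-n}=0,\qquad\mathcal H_{-m,n}=\frac\lambda{m+n},\qquad\mathcal H_{m,-n}=\frac{\overline\lambda}{m+n}.
\]
For $0\le r<1/2$, the matrix $\mathcal R$ maps $\ell^2_{-r}$ boundedly into $\ell^2_r$. For $|r|<1/2$, comparison of the sum with the integral of a decreasing function gives
\begin{equation}\label{hilbert}
0\le\frac\pi{\cos\pi r}\,m^{r-1/2}-\sum_{n\ge1}\frac{n^{r-1/2}}{m+n}\le\frac Cm .
\end{equation}
Apply Schur's test to the kernel $(m/n)^r/(m+n)$, with test sequence $n^{-1/2}$. By \eqref{hilbert} for $r$ and $-r$, the norm of $\mathcal H$ on $\ell^2_r$ is at most $T\cos\pi\theta_*/\cos\pi r$.

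(a) If $0<r<\theta_*$, the same Neumann series inverts $TI+\mathcal H$ on $\ell^2$ and on $\ell^2_r$. For $c=\Gamma^{-1}d$ we have $c=(TI+\mathcal H)^{-1}(d-\mathcal Rc)$. Hence $\|c\|_r\le C(\|d\|_r+\|c\|_0)\le C\|d\|_r$.

(b) Here $\lambda\ne0$, so $\theta_*<1/2$, and we may assume that $\theta_*<r<1/2$. For $n\ge1$, define
\[
y_n=n^{\theta_*-1/2},\qquad y_{-n}=-\frac\lambda{|\lambda|}\,n^{\theta_*-1/2}.
\]
Then $y\in\ell^2_{-r}\setminus\ell^2$. By \eqref{hilbert}, $(Ty+\mathcal Hy)_m=O(1/|m|)$, so $\Gamma y\in\ell^2$. Choose $y'\in\ell^2$ with $\Gamma y'=\Gamma y$. Then $y''=y-y'$ is a nonzero element of $\ell^2_{-r}$ with $\Gamma y''=0$. Take a finitely supported $d$ with $(d,y'')\ne0$. If $c=\Gamma^{-1}d$ belonged to $\ell^2_r$, we would have $(d,y'')=(c,\Gamma y'')=0$, a contradiction.

\subsection{The remaining times}
Let $T>2\pi$ and $T\notin2\pi\N$, so that $\theta_*=1/2$.

(a) Let $0<r<1/2$, $c\in\ell^2$ and $\Gamma c\in\ell^2_r$. By the closed graph theorem, it suffices to show that $c\in\ell^2_r$. Let $\Gamma^0$ be the matrix obtained by replacing each $\xi_n$ by $0$. The derivative of $y\mapsto\int_0^Te^{iyt}dt$ is $O(1/(1+|y|))$, so
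\[
|\Gamma_{mn}-\Gamma^0_{mn}|\le C\,\frac{|m|^{-1}+|n|^{-1}}{1+|m-n|}.
\]
Since $|m|\le|n|(1+|m-n|)$ and $r<1/2$, it follows that $\sum_{m,n}|m|^{2r}|\Gamma_{mn}-\Gamma^0_{mn}|^2<\infty$. Hence $\Gamma^0c\in\ell^2_r$.

On $\T=\R/2\pi\Z$, let $P_\pm$ be the projections onto the positive and the negative frequencies. Put $\chi=\chi_{(0,T)}$ and
\begin{gather*}
F_\pm=\sum_{\pm n>0}c_ne^{int},\qquad f=e^{ibt}F_++e^{-ibt}F_-,\\
\Phi_\pm(t)=\sum_{l\in\Z}e^{\mp ib(t+2\pi l)}(\chi f)(t+2\pi l).
\end{gather*}
For $\pm m>0$ we have $(\Gamma^0c)_m=\int_\T\Phi_\pm e^{-imt}dt$. Thus $P_\pm\Phi_\pm\in H^r(\T)$.

Fix a point of $\T$. Choose a representative $t_0\in[0,T]$, equal to $0$ or $T$ if possible. As $T\notin2\pi\N$, no other representative equals $0$ or $T$. Let $k$ be the number of other representatives in $(0,T)$. Then $\chi+k\ge1$ near $t_0$, because $T>2\pi$ forces $k\ge1$ when $t_0\in\{0,T\}$.

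Let $\eta$ be a smooth cutoff with small support, equal to $1$ near $t_0$. We regard functions supported there as functions on $\T$. For some constants $k_\pm$,
\[
\eta e^{\pm ibt}\Phi_\pm=\eta\chi f+k\,\eta e^{\pm ibt}F_\pm+k_\pm\,\eta e^{\mp ibt}F_\mp .
\]
The commutator of $P_\pm$ with multiplication by a smooth function maps $L^2(\T)$ to $C^\infty(\T)$. Applying $P_\pm$, we therefore get
\[
P_\pm(\eta\chi f)+k\,\eta e^{\pm ibt}F_\pm\in H^r(\T).
\]
Adding the two relations gives $(\chi+k)\eta f\in H^r(\T)$. Step functions are multipliers of $H^r(\T)$ for $0<r<1/2$, so $\eta f\in H^r(\T)$. Applying $P_\pm$ again, $\eta e^{\pm ibt}F_\pm\in H^r(\T)$. The point was arbitrary, so $F_\pm\in H^r(\T)$, that is, $c\in\ell^2_r$.

(b) We may assume that $1/2<r\le1$. Suppose that every column $c^{(l)}$ of $\Gamma^{-1}$ lies in $\ell^2_r$, and hence in $\ell^1$. Put
\[
c=c^{(1)},\qquad f=\sum c_ne_n,\qquad y_n=(\mu_n-\mu_1)c_n .
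\]
Then $f$ is continuous and $y\in\ell^2_{r-1}$. Since $\Gamma c$ is supported at the index $1$, \eqref{disp} gives
\[
i(\Gamma y)_m=f(T)e^{-i\mu_mT}-f(0).
\]
We have $|\Gamma_{mn}|\le C/(1+|m-n|)$, so Lemma \ref{kernel} gives $\Gamma y\in\ell^2_{-1/2}$. But the difference of two consecutive terms on the right has modulus tending to $|f(T)||e^{-iT}-1|$, and $e^{-iT}\ne1$. This forces $f(T)=0$, and then $f(0)=0$. Thus $\Gamma y=0$.

For every $l$ we now have $y_l=(y,\Gamma c^{(l)})=(\Gamma y,c^{(l)})=0$. The double sum converges absolutely by Lemma \ref{kernel}, because $c^{(l)}\in\ell^2_{1/2}$. So $f=c_1e_1$, and $f(0)=0$ gives $c=0$. This is impossible for a column of $\Gamma^{-1}$. Proposition \ref{gram} is proved.\qed

\end{document}
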